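# A Replica Formula for Regressions under Feedback, with Application to Online Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online censoring shrinks a data stream by letting the current estimate decide what is recorded next. This feedback makes the recorded data dependent, and places them outside the exact theory of high-dimensional Bayesian regression. The present paper extends the replica formula for the minimum mean-square error to arbitrary feedback. Regressors are Gaussian, the i.i.d. prior may cause phase transitions, and each response may be censored or quantized by any rule that depends on its regressor and on the recorded past. Finding the best scheme under a budget then reduces to a deterministic scheduling problem for scalar channels. The formula also decides whether small innovations are the right data to drop. If entire rows are discarded, this rule is optimal for every prior. If the regressors remain available, every interval rule can lose an unbounded factor to a fixed periodic one.

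## I. Introduction

When data arrive faster than they can be stored or transmitted, most must be dropped or coarsely quantized. Berberidis, Kekatos, and Giannakis [1] proposed dropping the observations that are already well predicted, and found experimentally that this often beats random projections. Similar rules are used for censoring in sensor networks [2], [3] and for one-bit acquisition [4], [5]. Two questions underlie this work. What is the smallest error attainable with a given budget? And is a small innovation the right reason to drop a datum?

With a fixed number of unknowns, such questions can be approached through Fisher information [2], [3], [6]. Large-scale regressions are different, because the number of data kept is comparable to the dimension. There the minimum mean-square error (MMSE) is given by the replica formula, proved for linear measurements in [7] and for general output channels in [8]. Both proofs need data that are i.i.d. given the parameter.

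Less is known about adaptive acquisition in this regime. Seung, Opper, and Sompolinsky [9] treated one query rule by the non-rigorous replica method. Exact errors are available for empirical risk minimization after selection by a surrogate model [10], and for two-stage procedures [11]. Selection schedules for a given online update were optimized numerically in [12]. None of these results bounds the error of all adaptive schemes.

The present work gives the MMSE of an arbitrary adaptive scheme (Theorem 1) and the optimum over all schemes (Theorem 2). Each error level has a price in information, fixed by the prior. Every observation contributes towards all the levels not yet reached, and the error is the lowest level whose price has been met.

The proof follows the Hamilton–Jacobi approach to mean-field models [13]. It borrows from [7] and [14] the use of a few extra observations to decouple the posterior, and from [7] the Gaussian approximation of predictive laws. Earlier arguments of this kind work with an averaged free energy. Under feedback the free energy need not concentrate, and a rule may depend on the regressor in any way. The new step is to derive the equation along each sample path, with a random Hamiltonian.

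Section II states the problem, and Section III gives the two theorems. Section IV applies them to censoring and quantization, and Section V concludes. Proofs are in the Appendix.

*Notation.* The variable $\xi$ is standard normal, with density $\phi$ and tail function $Q$. The density of $\mathcal N(\omega,\sigma^2+m)$ is $\varphi_{\omega,m}$. Norms are Euclidean for vectors and total variation for measures, and $\|\cdot\|_F$ is the Frobenius norm. For finite measures, $\mathsf D(\mu\|\nu):=\int\log(d\mu/d\nu)\,d\mu-\|\mu\|+\|\nu\|\ge0$. Constants $C$ do not depend on the dimension or on the scheme.

## II. Problem Statement and Preliminaries

Consider the stream
$$y_n=x_n^T\theta+v_n,\qquad n=1,\dots,D=\lfloor\alpha p\rfloor,\tag{1}$$
with independent $x_n\sim\mathcal N(0,I_p/p)$ and $v_n\sim\mathcal N(0,\sigma^2)$, where $\sigma>0$. The entries of $\theta\in\mathbb R^p$ are i.i.d. from a known prior with mean zero, variance $\rho>0$, and finite fourth moment.

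### A. Censoring and Quantization Rules

An *action* $A$ is a Markov kernel from $\mathbb R$ to $\mathcal Z\cup\{\varnothing\}$, where $\mathcal Z$ is a standard Borel alphabet and $\varnothing$ is a blank. Output $z$ costs $c(z)\in[0,1]$, and blanks are free. For an input density $f$, let $Af$ be the output law restricted to $\mathcal Z$. The shift $A^\omega$ applies $A$ to $y+\omega$. An action is *informative* if $A\varphi_{\omega,0}$ depends on $\omega$.

A *menu* is a shift-invariant set of actions that contains an informative action and the idle action, which always outputs a blank. In slot $n$, a *scheme* picks an action from the menu as a measurable function of $x_n$, the past record, and a random seed. The action is applied to $y_n$ and returns $z_n$. The pair $(x_n,z_n)$ is recorded unless $z_n=\varnothing$, in which case only the blank is recorded. Three menus are of particular interest.

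- **Row censoring.** For a Borel set $\mathcal C$, output $\varnothing$ if $y\in\mathcal C$, and otherwise output $y$ at unit cost. This covers AC-LMS and AC-RLS of [1], and any algorithm that leaves no trace of the data it skips.
- **Response censoring.** The same, with a free symbol $*\in\mathcal Z$ in place of $\varnothing$, so that all regressors are recorded. This is the model of [1, Sec. III] and [2].
- **One-bit thresholds.** Output $\operatorname{sign}(y-\tau)$ at unit cost.

A scheme may also read $K$ data in full for free, in slots fixed in advance. Here $K=o(p)$, and $K\to\infty$ arbitrarily slowly. For the censoring menus this allowance can be paid from the budget.

Let $R_p(\alpha,\delta)$ be the infimum of $\mathbb E\|\hat\theta-\theta\|^2/p$ over all schemes of total cost at most $\delta p$ and all estimators based on the record and the seed. The goal is to find its limit as $p\to\infty$.

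### B. Information Profiles

Let $I(s)$ and $\operatorname{mmse}(s)$ be the mutual information and the MMSE of the scalar channel $\sqrt s\,\theta_1+\xi$. Then $I'=\operatorname{mmse}/2$ [16], and $\operatorname{mmse}$ decreases strictly from $\rho$ to $0$. The *price* of level $m\in[0,\rho]$ is
$$G(m):=\sup_{s\ge0}\,[I(s)-sm/2].\tag{2}$$
It is convex and lower semicontinuous, with $G(\rho)=0$ and $G'(m)=-\operatorname{mmse}^{-1}(m)/2$ on $(0,\rho]$. For a Gaussian prior, $2G(m)=\log(\rho/m)+m/\rho-1$.

Suppose that $A$ is applied to the innovation of an estimate with error $M$. Let $q_A(M)$ be its mean cost under the input $\varphi_{0,M}$. Its *profile* is
$$J_A(M,m):=\mathbb E\,d_A(\sqrt{M-m}\,\xi,m,M),\qquad d_A(\omega,m,M):=\mathsf D(A\varphi_{\omega,m}\|A\varphi_{0,M}),\tag{3}$$
for $m\le M$, and zero for $m>M$. Without blanks, this is the mutual information between the output and the prediction of a better estimate, whose error is $m$. Let $F_A(\omega,m):=\int_{\mathcal Z}(\partial_\omega A\varphi_{\omega,m})^2/A\varphi_{\omega,m}$ be the Fisher information in the non-blank outputs.

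**Lemma 1.** *On any bounded range of levels, the following hold.*

*(a) The functions $q_A$ and $J_A$ are equicontinuous over all actions. The $d_A$ are equicontinuous on compact sets, and $0\le d_A\le C(1+\omega^2)$.*

*(b) $J_A(M,\cdot)$ is convex, nonincreasing, and $1/(2\sigma^2)$-Lipschitz, with*
$$J_A(M,m)=\frac12\int_m^M\mathbb E\,F_A(\sqrt{M-u}\,\xi,u)\,du,\qquad m\le M.\tag{4}$$

*(c) If $m\le M'\le M$ and $\omega\sim\mathcal N(0,M-M')$, then $\mathbb E\,q_{A^\omega}(M')=q_A(M)$ and*
$$\mathbb E\,J_{A^\omega}(M',m)=J_A(M,m)-J_A(M,M').\tag{5}$$

*(d) For $m<M$ and $\epsilon>0$ there is $C_\epsilon$ such that $J_A(M,0)\le\epsilon+C_\epsilon J_A(M,m)$ for all $A$.*

For a continuous $S$ on $[0,\rho]$, let $\mathsf m[S]$ denote the **least minimizer of $G-S$**. Comparing values at two minimizers gives
$$S'-S\text{ nonincreasing on }[0,\mathsf m[S']]\quad\Longrightarrow\quad\mathsf m[S']\le\mathsf m[S].\tag{6}$$
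Also, $\mathsf m[S]$ is unchanged if a constant is added to $S$, or if $S$ is lowered to the right of $\mathsf m[S]$.

## III. Online Estimation under Feedback

### A. Error of an Arbitrary Scheme

For the analysis, the estimator receives a few extra samples from (1), called *pins*, which the scheme does not see. Their number is uniform on $\{0,\dots,L-1\}$, where $L\to\infty$ and $L=o(p)$.

Let $\hat\theta_n$ and $\Sigma_n$ be the posterior mean and covariance after slot $n$, and let $M_n:=\min\{\rho,\operatorname{tr}\Sigma_n/p\}$. Let $A_{n,x}$ be the action that slot $n$ would use on regressor $x$, shifted by $x^T\hat\theta_{n-1}$ so that it acts on the innovation. With $\mathbb E_x$ averaging over a fresh regressor only, define
$$J_{(n)}:=\mathbb E_xJ_{A_{n,x}}(M_{n-1},\cdot),\qquad S_{p,t}:=\int_0^tJ_{(\lceil up\rceil)}\,du,\qquad M^{(p)}(t):=M_{\lfloor tp\rfloor}.$$

**Theorem 1 (replica formula under feedback).** *For any sequence of schemes, with arbitrary actions, the pairs $(M^{(p)},S_p)$ are tight in $L^1[0,\alpha]\times C([0,\alpha]\times[0,\rho])$. Every limit in law $(M,S)$ has the following properties almost surely. The function $M$ is nonincreasing, $S_t=\int_0^tJ_u\,du$ for some profiles $J_u$, and $S_t\le G$. For almost every $t$,*
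$$M(t)\ \ge\ \mathsf m[S_t]=\min\{m:\ S_t(m)=G(m)\},\tag{7}$$
*with equality whenever $J_t\not\equiv0$.*

Thus (7) gives the MMSE at almost all times at which information is being acquired. The error may jump, because a low level can be paid for before a higher one.

**Remark 1.** If one informative action is used throughout, (5) gives $J_u=[J_A(\rho,\cdot)-J_A(\rho,M(u))]_+$. Dropping the positive part only lowers $S_t$ to the right of $M(t)$. Hence $M(t)$ minimizes $G-tJ_A(\rho,\cdot)$. For an action without blanks, this is the formula of [8].

### B. The Best Scheme under a Budget

A *schedule* is a finite list of stages $(t_j,A_j,\Lambda_j)_{j\le N}$, each with a duration $t_j>0$, an action from the menu, and a level. Starting from $e_0=\rho$, it must satisfy
$$e_{j-1}\le\Lambda_j\le\rho,\qquad\text{where}\quad e_j:=\mathsf m[S^j],\quad S^j:=\sum_{i\le j}t_iJ_{A_i}(\Lambda_i,\cdot).\tag{8}$$
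By (6), the $e_j$ are nonincreasing. Define
$$\mathcal E(\alpha,\delta):=\inf\Big\{e_N:\ \sum_jt_j<\alpha,\ \ \sum_jt_jq_{A_j}(\Lambda_j)<\delta\Big\}.\tag{9}$$
This problem is deterministic and involves only scalar channels.

**Theorem 2.** *For every menu and all $\alpha,\delta>0$,*
$$\lim_{\epsilon\downarrow0}\mathcal E(\alpha+\epsilon,\delta+\epsilon)\le\liminf_pR_p(\alpha,\delta)\le\limsup_pR_p(\alpha,\delta)\le\mathcal E(\alpha,\delta).$$
*The upper bound is approached by Algorithm 1. In particular, for each ratio $\delta/\alpha$, one has $R_p\to\mathcal E$ for all but countably many $\alpha$.*

> **Algorithm 1: Scheduled processing of innovations**
>
> Take a schedule and a small $\epsilon>0$. Set $L=\lfloor K/N\rfloor$, $\hat\theta=0$, and $\hat M=\rho$. For $j=1,\dots,N$:
>
> 1. Set $\vartheta_j=\hat\theta+(\Lambda_j-\hat M)_+^{1/2}g_j$, with a fresh $g_j\sim\mathcal N(0,I_p)$.
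> 2. For $\lceil(t_j+\epsilon)p\rceil$ slots, apply $A_j$ to $y_n-x_n^T\vartheta_j$.
> 3. Of the next $L$ data, record in full a uniformly random number less than $L$.
> 4. Set $\hat\theta$ to the posterior mean and $\hat M$ to the posterior variance per coordinate.
>
> Return $\hat\theta$. If the budget is about to be exceeded, stop and return $0$.

So the innovation is all that a censor or quantizer needs to look at. Nothing is gained by examining the regressor in any other way.

## IV. Optimal Rules for Streaming Regression

### A. Censoring of Rows

For $q=2Q(\tau)$, let $\kappa(q):=\mathbb E[(\xi^2-1)\mathbb 1_{|\xi|\ge\tau}]=2\tau\phi(\tau)$. This function is concave on $[0,1]$, since $\kappa'(q)=\tau^2-1$.

**Proposition 1.** *For row censoring and every prior, the infimum in (9) may be restricted to stages with $\Lambda_j=e_{j-1}$ that keep a row if and only if its innovation exceeds $Q^{-1}(q_j/2)\sqrt{\sigma^2+e_{j-1}}$ in absolute value. Then $e_j$ is the least minimizer of*
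$$G(m)+\frac{k_j}2\log(\sigma^2+m)+\frac{b_j}2m,\qquad k_j=\sum_{i\le j}t_iq_i,\quad b_j=\sum_{i\le j}\frac{t_i\,\kappa(q_i)}{\sigma^2+e_{i-1}}.\tag{10}$$

Selection that ignores the current response corresponds to $\mathcal C\in\{\emptyset,\mathbb R\}$, and gives (10) with $b_j=0$. Thus $b_j$ is exactly what is gained by looking at the response before deciding.

### B. Censoring of Responses

When all regressors are recorded, the conclusion is different.

**Proposition 2.** *Consider response censoring with a Gaussian prior and $\delta=1<\alpha$, and let $\sigma\to0$. A fixed periodic censoring set gives $\limsup_pR_p=O(\sigma^2)$. If the censoring sets must be intervals, however adaptively chosen, then $\sigma^{-2}\liminf_pR_p\to\infty$.*

A censored response is informative about fine detail only when it lies near the boundary of $\mathcal C$. An interval has two boundary points, and by the time they can be placed accurately the budget is spent. A periodic set has boundary points everywhere, as in the universal quantizers of [17].

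### C. Heavy Censoring

For very long streams and very few retained data, the two models agree and the answer is explicit.

**Proposition 3.** *Let $\delta\to0$ with $\delta\log(\alpha/\delta)\to R\in(0,\infty)$. For both censoring menus,*
$$\mathcal E(\alpha,\delta)\to\operatorname{mmse}(b),\qquad\text{where}\quad I(b)+\sigma^2b/2=R.$$

For a Gaussian prior, the limit $m$ solves $R=\frac12\log\frac\rho m+\frac{\sigma^2}2\big(\frac1m-\frac1\rho\big)$. This is Oohama's rate-distortion function for the quadratic Gaussian CEO problem [18], with each retained datum worth $\log(\alpha/\delta)$ nats.

### D. One-Bit Measurements

**Proposition 4.** *For one-bit thresholds and every prior, the infimum in (9) may be restricted to stages with $\Lambda_j=e_{j-1}$ that record the sign of the innovation.*

The rule of placing the threshold at the current prediction [4], [5] is therefore optimal among all threshold rules when the posterior mean is used.

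## V. Concluding Remarks

The replica formula extends to arbitrary feedback, and it turns the design of censoring and quantization into a scalar problem. Interval censoring of innovations is optimal when rows are discarded, but can be far from optimal when only responses are.

The results concern a single pass over isotropic Gaussian regressors. They are also information-theoretic, since Algorithm 1 computes posterior means, which may be hard for some priors. Multiple passes and polynomial-time estimators are not addressed.

## Appendix

### Proof of Lemma 1

For positive densities, put $B(f,g):=1+\int f\log_+^2(f/g)$. The function $r\log_+^2r$ is convex, and $r\log^2r\le1$ on $(0,1]$. Data processing therefore gives
$$\int\log^2(dAf/dAg)\,dAf\le B(f,g).\tag{11}$$
Clipping the logarithm to $[-T,T]$ changes $\mathsf D(Af\|Ag)$ by at most $B(f,g)/T$. The clipped integrand is a homogeneous Lipschitz function of the two output densities. Hence
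$$|\mathsf D(Af\|Ag)-\mathsf D(Af'\|Ag')|\le C_T\big(\|Af-Af'\|+\|Ag-Ag'\|\big)+\frac{B(f,g)+B(f',g')}T.\tag{12}$$

(a) This follows from (12), because $A$ contracts both total variation and divergence.

(b) Fix a large $M'$, and let $\ell_z(\omega,m)$ be the density of $A\varphi_{\omega,m}$ with respect to $A\varphi_{0,M'}$. It is the average of $\varphi_{\omega,m}(y)/\varphi_{0,M'}(y)$ over the law of $y$ given $z$, so $\partial_m\ell_z=\frac12\partial_\omega^2\ell_z$.

Let $\omega$ run as a Brownian motion from $0$ while $m$ decreases from $M$. Then $\ell_z$ and $\partial_\omega\ell_z$ are martingales. Itô's formula for $\ell_z\log\ell_z$, integrated over $z$, gives (4). Since $a^2/b$ is jointly convex, $(\partial_\omega\ell_z)^2/\ell_z$ is a submartingale. So the integrand in (4) is nonincreasing in $u$. It is at most $\sigma^{-2}$ by data processing.

(c) This follows from (4) by adding independent Gaussians.

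(d) Since the profiles are bounded, it suffices to show that $J_{A_k}(M,m)\to0$ implies $J_{A_k}(M,0)\to0$. By (a), the hypothesis gives $d_{A_k}(\omega,m,M)\to0$ for every $\omega$, and hence $\|A_k\varphi_{\omega,m}-A_k\varphi_{0,M}\|\to0$. Translates of a Gaussian span a dense subspace of $L^1$. So $\|A_kf-A_k\varphi_{0,M}\|\to0$ for every density $f$. Take $f=\varphi_{\omega,0}$, and use (12) and dominated convergence. ∎

### A Decoupling Lemma

Extend the stream by idle slots. Let $Y_s=s\theta+W_s$, where $W$ is an independent Brownian motion in $\mathbb R^p$ that the scheme does not see. Let $\mathcal G_{n,s}$ be generated by the seed, the pins, the first $n$ slots of the record, and $(Y_u)_{u\le s}$.

Write $\mu_{n,s}$, $\hat\theta_{n,s}$, and $\Sigma_{n,s}$ for the corresponding posterior, its mean, and its covariance. Put $m_{n,s}:=\min\{\rho,\operatorname{tr}\Sigma_{n,s}/p\}$, so that $M_n=m_{n,0}$. The relation $U\approx V$ means that $\mathbb E|U-V|\to0$, uniformly in $n$.

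**Lemma 2.** *Drop the indices $(n,s)$, and let $(x,y)$ be a fresh sample.*

*(a) $\|\Sigma\|_F/p\approx0$. For $\mathcal G$-measurable $\vartheta$ with $\mathbb E\|\vartheta\|^2=O(p)$,*
$$\|\theta-\vartheta\|^2/p\approx m+\|\hat\theta-\vartheta\|^2/p.\tag{13}$$

*(b) The density $f$ of $y$ given $(x,\mathcal G)$ satisfies $\int|f-\varphi_{x^T\hat\theta,m}|\approx0$.*

*(c) For a $\mathcal G$-measurable function $a(x,y)\in[0,1]$, $\mathbb E[a\mid\theta,\mathcal G]\approx\mathbb E[a\mid\mathcal G]$.*

*Proof.* Let $(x',y')$ be a second fresh sample. Adding one pin lowers the conditional mutual information $\mathrm I(\theta;y\mid x,\mathcal G)$ by exactly $\mathrm I(y;y'\mid x,x',\mathcal G)$. Averaging over the number of pins and telescoping gives
$$\mathrm I(y;y'\mid x,x',\mathcal G)\le\frac{\log(1+\rho/\sigma^2)}{2L}.$$
By Pinsker's inequality, the conditional law of $(y,y')$ approaches the product of its marginals in mean total variation. This proves (c), because
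$$\operatorname{Var}\big(\mathbb E[a\mid\theta,\mathcal G]\,\big|\,\mathcal G\big)=\mathbb E_{x,x'}\operatorname{Cov}\big(a(x,y),a(x',y')\mid x,x',\mathcal G\big).$$

Since $\mathbb Ey^4\le C$, it also gives $x^T\Sigma x'=\operatorname{Cov}(y,y'\mid x,x',\mathcal G)\approx0$. Moments of a Gaussian bilinear form are comparable, so $\|\Sigma\|_F/p\le C\,\mathbb E_{x,x'}|x^T\Sigma x'|\approx0$.

Put $\zeta=\theta-\hat\theta$. For $\mathcal G$-measurable $u$, we have $\mathbb E|u^T\zeta|\le(\mathbb E\|u\|^2\,\mathbb E\|\Sigma\|_F)^{1/2}$. Moreover $\|\theta\|^2/p\approx\rho$, and
$$\|\zeta\|^2-\operatorname{tr}\Sigma=\|\theta\|^2-\mathbb E[\|\theta\|^2\mid\mathcal G]-2\hat\theta^T\zeta.$$
As $\operatorname{tr}\Sigma\le\mathbb E[\|\theta\|^2\mid\mathcal G]$, the truncation at $\rho$ is harmless. Thus $\|\zeta\|^2/p\approx m$, and (13) follows.

For (b), let $\zeta_1,\zeta_2$ be conditionally independent copies of $\zeta$, and let $\chi(u)=(2\pi(2\sigma^2+u))^{-1/2}$. Gaussian integration gives
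$$\mathbb E_x\!\int(f-\varphi_{x^T\hat\theta,m})^2=\mathbb E\Big[\chi\Big(\tfrac{\|\zeta_1-\zeta_2\|^2}p\Big)-2\chi\Big(m+\tfrac{\|\zeta_1\|^2}p\Big)+\chi(2m)\,\Big|\,\mathcal G\Big].$$
This vanishes in mean, since $\mathbb E[(\zeta_1^T\zeta_2)^2\mid\mathcal G]=\|\Sigma\|_F^2$. Both densities have bounded mean second moment about $x^T\hat\theta$, so convergence in $L^2$ implies convergence in $L^1$. ∎

Applying (13) twice shows that, for $n\le n'$ and $s\le s'$,
$$m_{n,s}-m_{n',s'}\approx\|\hat\theta_{n',s'}-\hat\theta_{n,s}\|^2/p\ge0.\tag{14}$$

### Proof of Theorem 1

We compute the random variable $\Phi_{n,s}:=p^{-1}\log(d\mu_{n,s}/d\mu_{n,0})(\theta)$ in two ways.

*Step 1: Variation in $s$.* Girsanov's theorem gives the pointwise identity [15]
$$p\,\Phi_{n,s}=\int_0^s(\theta-\hat\theta_{n,u})^TdW_u+\frac12\int_0^s\|\theta-\hat\theta_{n,u}\|^2du.$$
The first term has variance at most $s\rho p$. Without pins, $\Phi_{0,s}$ is an average of i.i.d. terms with mean $I(s)$. The pins change $p\Phi_{0,s}$ by two information densities, each of mean absolute value $O(L)$. Therefore
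$$\Phi_{n,s}\approx\frac12\int_0^sm_{n,u}\,du,\qquad\Phi_{0,s}\approx I(s).\tag{15}$$

*Step 2: Variation in $n$.* Write $\mathcal G_s=\mathcal G_{n-1,s}$, $m=m_{n-1,s}$, $M=M_{n-1}$, and $\Delta=\hat\theta_{n-1,s}-\hat\theta_{n-1,0}$. Let $P_s$ be the law of the $n$th record given $\mathcal G_s$, and let $\pi_s$ be its probability of a blank. Let $f_s$ be the density of the innovation $y-x^T\hat\theta_{n-1,0}$ given $(x,\mathcal G_s)$. By Bayes' rule,
$$p(\Phi_{n-1,s}-\Phi_{n,s})=\lambda_n:=\log(dP_s/dP_0),$$
evaluated at the $n$th record.

The density $f_s$ is bounded. By Jensen's inequality, $-\log f_0$ is at most a constant plus the $\mu_{n-1,0}$-average of $(y-x^T\theta')^2/(2\sigma^2)$ over $\theta'$. Hence $\mathbb EB(f_s,f_0)\le C$. Applying (11) to the kernel from $(x,y)$ to the record gives $\mathbb E\lambda_n^2\le C$.

For fixed $s$, the $\lambda_n$ are adapted to $(\mathcal G_{n,s})_n$. Up to a martingale of size $O(\sqrt p)$, their sum is the sum of the terms
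$$\mathbb E[\lambda_n\mid\mathcal G_s]=\mathbb E_x\mathsf D(A_{n,x}f_s\|A_{n,x}f_0)+\mathsf D(\pi_s\|\pi_0).$$
Lemma 2(c) gives $\pi_s\approx\pi_0$. The last term is nonnegative, and its mean is $\mathbb E[\pi_s\log\pi_s-\pi_0\log\pi_0]\to0$. By Lemma 2(b) and (12),
$$\mathbb E[\lambda_n\mid\mathcal G_s]\approx\mathbb E_x\,d_{A_{n,x}}(x^T\Delta,m,M).\tag{16}$$

*Step 3: The action cannot exploit $x^T\Delta$.* Put $r=\|\Delta\|/\sqrt p$. We claim that
$$Z:=\mathbb E_x\big[d_{A_{n,x}}(x^T\Delta,m,M)-\mathbb E_\xi d_{A_{n,x}}(r\xi,m,M)\big]\approx0.$$
Let $U\in[-1,1]$ be $\mathcal G_s$-measurable, and let $\nu\in\mathbb R$. Using two copies of $(U,\Delta)$ that are independent given $\mathcal G_0$,
$$\begin{aligned}\mathbb E_x\big|\mathbb E[U(e^{i\nu x^T\Delta}-e^{-\nu^2r^2/2})\mid\mathcal G_0,x]\big|^2&=\mathbb E\big[U_1U_2\big(e^{-\nu^2\|\Delta_1-\Delta_2\|^2/2p}-e^{-\nu^2(r_1^2+r_2^2)/2}\big)\,\big|\,\mathcal G_0\big]\\&\le\nu^2\,\mathbb E\big[|\Delta_1^T\Delta_2|\,\big|\,\mathcal G_0\big]/p\ \le\ \nu^2\|\Sigma_{n-1,0}\|_F/p\approx0.\end{aligned}\tag{17}$$
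The last inequality uses $\mathbb E[\Delta\Delta^T\mid\mathcal G_0]\preceq\Sigma_{n-1,0}$.

Cut off $d_A$ continuously beyond $|\omega|=T$ and extend it periodically. Since $\mathbb Er^4\le C$, this changes $Z$ by $O(T^{-2})$ in mean. The resulting functions are equicontinuous. By Fejér's theorem and interpolation in $m$, they are uniformly approximated by finite sums $\sum_{j,k}a_{jk}(A,M)h_j(m)e^{i\nu_k\omega}$. Here the coefficients are bounded, and neither $h_j\in[0,1]$ nor $\nu_k$ depends on $A$.

The coefficients $a_{jk}(A_{n,x},M)$ are determined by $(\mathcal G_0,x)$. So (17), with $U=h_j(m)\operatorname{sign}Z$, gives $\mathbb E|Z|\to0$.

By (14), $r^2\approx M-m$. Hence (16) is $\approx J_{(n)}(m_{n-1,s})$. With (15), this gives
$$\frac12\int_0^sm_{n,u}\,du\approx I(s)-\frac1p\sum_{i\le n}J_{(i)}(m_{i-1,s}).\tag{18}$$

*Step 4: Passage to the limit.* Put $m^{(p)}(t,s)=m_{\lfloor tp\rfloor,s}$. Let $\tilde m(t,s)$ be its minimum over the points of $(\mathbb Z/k)^2$ in $[0,t]\times[0,s]$. This function is nonincreasing in both variables. By (14),
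$$\tilde m(t+1/k,s+1/k)\le m^{(p)}(t,s)\le\tilde m(t,s)$$
up to errors of vanishing mean. The two bounds are $O(1/k)$ apart in $L^1_{\rm loc}$, where bounded monotone functions form a compact set. So $m^{(p)}$ is tight and has monotone limits. The same argument applies to $M^{(p)}$. The $S_p$ are uniformly Lipschitz, hence tight.

By Skorokhod's theorem, we may assume almost sure convergence to $(m,M,S)$ along a subsequence. Fix a sample point. By Lemma 1(a) and Lebesgue differentiation, $S_t=\int_0^tJ_u\,du$, where for almost every $t$ the function $J_t$ lies in the closed convex hull of $\{J_A(M(t),\cdot)\}_A$.

The profiles are uniformly Lipschitz. Approximating $m(\cdot,s)$ by step functions, we can pass to the limit in (18) and obtain, almost everywhere,
$$\Phi(t,s):=\frac12\int_0^sm(t,u)\,du=I(s)-\int_0^tJ_u(m(u,s))\,du.\tag{19}$$
Thus $\Phi$ has a Lipschitz version that is concave in $s$ and solves $\partial_t\Phi=-J_t(2\partial_s\Phi)$.

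*Step 5: Solving the equation.* We prove the Hopf formula
$$\Phi(T,s)=\min_{w\in[0,\rho]}\,[G(w)+sw/2-S_T(w)].\tag{20}$$
Let $\Phi^\eta$ and $m^\eta$ be the averages of $\Phi$ and $m$ over $[s,s+\eta]$. Then $m^\eta$ is Lipschitz and nonincreasing in $s$. Also $\partial_t\Phi^\eta=-J_t(m^\eta)+\varepsilon$, where $|\varepsilon|\le C[m(t,s)-m(t,s+\eta)]$, so that $\int|\varepsilon|\,ds\le C\eta$.

Let $\gamma(t,s)\in[0,\sigma^{-2}]$ be Lipschitz and nondecreasing in $s$. Solve $\dot s=-\gamma$ backwards from $s(T)=s$, and put $s_0=s(0)$. The curve stays in $[0,\infty)$, and
$$\Phi^\eta(T,s)=I(s_0)-\int_0^T[J_t(m^\eta)+\gamma m^\eta/2]\,dt+\int_0^T\varepsilon\,dt+O(\eta).\tag{21}$$
Distinct curves do not approach each other backwards in time. So the term $\int\varepsilon\,dt$ is $O(\eta)$ in $L^1(ds)$.

For the upper bound, fix $w$ and choose $\gamma=\gamma(t)$ so that $w$ minimizes $u\mapsto J_t(u)+\gamma u/2$. Up to the error terms, (21) is at most
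$$I(s_0)-(s_0-s)w/2-S_T(w)\le G(w)+sw/2-S_T(w).\tag{22}$$

For the lower bound, take $\gamma=2[J_t(m^\eta)-J_t(m^\eta+\eta)]/\eta$, with $J_t=0$ beyond $\rho$. By convexity, $\gamma$ is nondecreasing in $s$, and $m^\eta$ minimizes $u\mapsto J_t(u)+\gamma u/2$ up to $O(\eta)$. Up to the error terms, (21) is now at least the left side of (22) for every $w$. The choice $w=\operatorname{mmse}(s_0)$ makes (22) an equality. Letting $\eta\to0$ proves (20).

*Step 6: Conclusion.* Since $\Phi(t,0)=0$, (20) gives $\min(G-S_t)=0$. Its right derivative at $s=0$ gives $m(t,0+)=\mathsf m[S_t]$. By (14), $M(t)\ge m(t,0+)$, which is (7).

Letting $s\downarrow0$ in (19) shows that $J_t(m(t,0+))=0$ for almost every $t$. The inequality in Lemma 1(d) is linear in the profile, so it also holds for $J_t$. If $m(t,0+)<M(t)$, it forces $J_t\equiv0$. ∎

### Proof of Theorem 2

Put $q_{(n)}:=\mathbb E_xq_{A_{n,x}}(M_{n-1})$. By Lemma 2(b) and a martingale bound, the total cost of any scheme is $\sum_nq_{(n)}+o(p)$ in probability.

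*Upper bound.* Take a schedule as in (9), and delete its uninformative stages, whose profiles vanish. By Lemma 1(b) and (d), each remaining profile is strictly decreasing on $[0,\Lambda_j]$. Run Algorithm 1 without its stopping clause. We show by induction that $\mathbb E(M_n-e_j)_+\to0$ when $n$ is the last slot of Step 2 in stage $j$.

The data recorded in Step 3 have the law of the pins. So the induction hypothesis and (13) give $\|\theta-\vartheta_j\|^2/p\approx\Lambda_j$. For $j=1$ this holds because $\vartheta_1=0$ and $\Lambda_1=\rho$.

During stage $j$, (13) gives $\|\hat\theta_{n-1}-\vartheta_j\|^2/p\approx\Lambda_j-M_{n-1}$. The action $A_{n,x}$ is $A_j$ shifted by $x^T(\hat\theta_{n-1}-\vartheta_j)$. By Lemma 1(c), $q_{(n)}\approx q_{A_j}(\Lambda_j)$, and every limit satisfies
$$J_t=J_{A_j}(\Lambda_j,\cdot)-J_{A_j}(\Lambda_j,M(t))\quad\text{on }[0,M(t)].$$
Since $G'(0+)=-\infty$, we have $M(t)\ge\mathsf m[S_t]>0$, and so $J_t\not\equiv0$. Theorem 1 now gives $M(t)=\mathsf m[S_t]$.

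In the last $\epsilon$ time units of the stage, $S_t-S^j$ is nonincreasing on $[0,M(t)]$. Hence $M(t)\le e_j$ by (6), and (14) completes the induction.

For small $\epsilon$, the run fits in $D$ slots and reaches the budget with vanishing probability. The risk is therefore at most $e_N+o(1)$.

*Lower bound.* Apply Theorem 1 to any sequence of schemes, extended by idle slots, and include the cumulative sums of $q_{(n)}/p$ in the Skorokhod representation. The risk is at least $\mathbb EM_D$, and the limit of $M_D$ is at least $\mathsf m[S_\alpha]$. It suffices to show, for each sample point and each $\epsilon>0$, that
$$\mathcal E(\alpha+2\epsilon,\delta+2\epsilon)\le\mathsf m[S_\alpha].\tag{23}$$

Take an informative action $A_0$. Since Gaussian translates span $L^1$, the measure $A_0\varphi_{\omega,\rho}$ depends on $\omega$. After a shift, $F_{A_0}(0,\rho)>0$. By (4) and convexity, $H:=\epsilon J_{A_0}(\rho,\cdot)$ has slope bounded above by a negative constant.

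Let $w=\mathsf m[S_t]>0$. Every minimizer of $G-S_t-H$ is at most $w$, because $H$ is strictly decreasing. The left derivative of $G-S_t$ at $w$ is nonnegative. Indeed, for $w<\rho$ it is at least the right derivative, as $G$ is differentiable and $S_t$ is convex. For $w=\rho$, use $G'(\rho)=0$. Thus $w$ does not minimize $G-S_t-H$, and all its minimizers lie strictly below $w$.

Under uniform convergence, limits of minimizers are minimizers. By compactness of $[0,\alpha]$, there is $\eta>0$ such that for all $t$,
$$\|S'-S_t\|_\infty\le\eta\quad\Longrightarrow\quad\mathsf m[H+S']\le\mathsf m[S_t].\tag{24}$$

Now build a schedule from the scheme of dimension $p$. Begin with the stage $(\epsilon,A_0,\rho)$, and omit the $K$ free slots. For every other slot, $(q_{(n)},J_{(n)})$ is a mixture of costs and profiles from the menu. Approximate it within $1/p$ by a finite mixture. Turn that mixture into stages of total duration $1/p$ at level $\max\{M_{n-1},\mathsf m[S_{n/p}]\}$.

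By (7), the average change of level tends to zero. By Lemma 1(a), the profile accumulated at any point of slot $n$ is uniformly $H+S_{n/p}+o(1)$, and the total cost is at most $\delta+\epsilon+o(1)$. For large $p$, (24) gives both (8) and (23).

Finally, $\mathcal E$ is monotone along each ray, so it has countably many jumps there. ∎

### Proofs of Propositions 1–4

For a censoring set $\mathcal C$ at level $M$, let $a$ be the indicator that $\sqrt{\sigma^2+M}\,\xi\notin\mathcal C$. Put $q=\mathbb Ea$ and $\beta=\mathbb E[a(\xi^2-1)]/(\sigma^2+M)$. By the Neyman–Pearson lemma,
$$-q\le(\sigma^2+M)\beta\le\kappa(q),\tag{25}$$
with equality on the right for a symmetric interval.

Write $V=\sigma^2+m$, and let $\omega\sim\mathcal N(0,M-m)$ and $y\sim\varphi_{\omega,m}$. For row censoring, $F_A=\mathbb E[(y-\omega)^2\mathbb 1_{y\notin\mathcal C}\mid\omega]/V^2$. Conditioning on $y$ instead gives $\mathbb EF_A=q/V+\beta$. So, for $m\le M$,
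$$J_A(M,m)=\frac q2\log\frac{\sigma^2+M}{\sigma^2+m}+\frac\beta2(M-m).\tag{26}$$
For response censoring, let $P=\Pr(y\in\mathcal C\mid\omega)$. By (3), the symbol $*$ adds to (26) the term
$$\mathbb E[P\log P]-(1-q)\log(1-q)\in[0,q].\tag{27}$$

**Propositions 1 and 4.** For row censoring at a fixed cost $q$, the quantity $\mathbb EF_A$ is largest for the symmetric interval, at every $m$. Its largest value, $q/V+\kappa(q)/(\sigma^2+M)$, is nonincreasing in $M$.

For a threshold, $F_A=h(u)h(-u)/V$, where $u=(\omega-\tau)/\sqrt V$ and $h=\phi/Q$. Since $(\log h)''=h'-1<0$ [19], the product $h(u)h(-u)$ is even and unimodal. Hence $\mathbb EF_A$ is largest at $\tau=0$, and its largest value is again nonincreasing in $M$.

In either case, replace the stages of a schedule one by one. Use the extremal action of the same cost, at the level of the new current error. Each new profile is at least as steep as the old one below that level. By induction and (6), no $e_j$ increases.

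Finally, extending (26) beyond $\Lambda_j$ only lowers $S^j$ to the right of $e_j$. This gives (10). ∎

**Proposition 2, periodic sets.** Use one stage of duration $t\in(1,\alpha)$ at level $\rho$. Let $\mathcal C$ consist of one interval per period $w\sigma$, with its length chosen so that $tq=1-\sigma$. As $\sigma\to0$, the censored fraction of a period tends to $\gamma:=1-1/t$, and $\beta\to0$. By (26) and (27), up to an additive constant and a uniform $o(1)$,
$$2(G-tJ_A)(m)=\log(1+\sigma^2/m)+(1/\rho+t\beta)m-2t\,\mathbb E[P\log P].$$

Put $\eta=-t\gamma\log\gamma>0$. Choose $u$ with $\log(1+1/u)<\eta/2$. Then choose $w$ so large that, at $m=u\sigma^2$, the last term is below $\eta/2$ for small $\sigma$. This is possible because $P$ is near $0$ or $1$ on most of a long period. At this point the right side is at most $\eta+o(1)$.

If instead $m/\sigma^2\to\infty$, then $P\to\gamma$ uniformly, and the right side is at least $2\eta-o(1)$. So the minimizer is $O(\sigma^2)$.

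**Proposition 2, intervals.** Suppose that the claim fails. By Theorem 2, along a sequence $\sigma\to0$ there are interval schedules with duration at most $\alpha+1$, cost at most $1+\sigma$, and final error $m=O(\sigma^2)$.

At this $m$, we have $VF_A=1-P\operatorname{Var}(\xi\mid\text{censored})$, where $\xi=(y-\omega)/\sqrt V$. The excess $VF_A-(1-P)$ is at most $P$. By Cauchy–Schwarz, it is also at most $\sqrt{2(1-P)}+(1-P)/P$. Hence it is at most $C\sqrt{P(1-P)}$, with $C$ absolute.

The right derivative of $G-S^N$ at $m$ is nonnegative. With $\psi_j:=\mathbb E[P(1-P)]$ in stage $j$, this gives
$$V\Big(\frac1m-\frac1\rho\Big)\le1+\sigma+C\sum_jt_j\sqrt{\psi_j}.$$
The left side is $1+\sigma^2/m-o(1)$. So $\sum_jt_j\sqrt{\psi_j}$ stays bounded away from zero.

We have $\psi_j\le q_j$. Also, $\psi_j$ is at most the probability that an endpoint of the interval separates two independent draws $y,y'$ from $\varphi_{\omega,m}$. Their midpoint is independent of $y-y'$ and has variance at least $(\sigma^2+\Lambda_j)/2$. Therefore $\psi_j\le C\sqrt{V/\Lambda_j}$, and stages with $\Lambda_j>\sigma$ contribute $o(1)$ to the sum.

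Consider the first stage $j$ with $\Lambda_j\le\sigma$, if there is one. Let $k$ be the cost spent before it, and let $e=e_{j-1}\le\sigma$. Since $G-S^{j-1}$ vanishes at $\rho$, (25)–(27) give
$$\log(\rho/e)-1\le2G(e)\le2S^{j-1}(e)\le k\log\frac{\sigma^2+\rho}{e}+O(1).$$
Hence $k\ge1-o(1)$, and the remaining cost is $o(1)$. By Cauchy–Schwarz, the remaining stages also contribute $o(1)$. This is a contradiction. ∎

**Proposition 3.** As $q\to0$, $\kappa(q)\sim2q\log(1/q)$. By concavity, every schedule satisfies $\sum_jt_j\kappa(q_j)\le\alpha\kappa(\delta/\alpha)\to2R$. Put $b_j=\sum_{i\le j}t_i(\beta_i)_+$, which is bounded by (25). For both menus, (25)–(27) give, uniformly,
$$S^j(m)=\frac12\sum_{i\le j}t_i(\beta_i)_+(\Lambda_i-m)_++O(\delta).$$
Since $e_j\le\Lambda_i$ for $i\le j$, the point $e_j$ minimizes $G(m)+b_jm/2$ up to $O(\delta)$. Strict convexity of $G$ gives $e_j=\operatorname{mmse}(b_j)+o(1)$, uniformly. Consequently,
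$$2R+o(1)\ge\sum_j(b_j-b_{j-1})(\sigma^2+e_{j-1})\ge\sigma^2b_N+2I(b_N)-o(1).$$
Both inequalities are tight up to $o(1)$ for many short stages of the form in Proposition 1, with $q_j=\delta/\alpha$ and total duration approaching $\alpha$. ∎

## References

[1] D. Berberidis, V. Kekatos, and G. B. Giannakis, "Online censoring for large-scale regressions with application to streaming big data," arXiv:1507.07536, 2015.

[2] E. J. Msechu and G. B. Giannakis, "Sensor-centric data reduction for estimation with WSNs via censoring and quantization," *IEEE Trans. Signal Process.*, 2012.

[3] K. You, L. Xie, and S. Song, "Asymptotically optimal parameter estimation with scheduled measurements," *IEEE Trans. Signal Process.*, 2013.

[4] A. Ribeiro, G. B. Giannakis, and S. I. Roumeliotis, "SOI-KF: Distributed Kalman filtering with low-cost communications using the sign of innovations," *IEEE Trans. Signal Process.*, 2006.

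[5] U. S. Kamilov, A. Bourquard, A. Amini, and M. Unser, "One-bit measurements with adaptive thresholds," *IEEE Signal Process. Lett.*, 2012.

[6] A. Kipnis and J. C. Duchi, "Mean estimation from one-bit measurements," *IEEE Trans. Inf. Theory*, 2022.

[7] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[8] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019.

[9] H. S. Seung, M. Opper, and H. Sompolinsky, "Query by committee," in *Proc. COLT*, 1992.

[10] G. Kolossov, A. Montanari, and P. Tandon, "Towards a statistical theory of data selection under weak supervision," arXiv:2309.14563, 2023.

[11] H. Cui and Y. M. Lu, "Asymptotic theory of iterated empirical risk minimization, with applications to active learning," arXiv:2601.23031, 2026.

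[12] H. Cui, F. Mignacco, and F. Mori, "Towards optimal selection schedules for online active learning," arXiv:2610.23477, 2026.

[13] T. Dominguez and J.-C. Mourrat, "Statistical mechanics of mean-field disordered systems: A Hamilton–Jacobi approach," arXiv:2311.08976, 2023.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[15] K. Venkat and T. Weissman, "Pointwise relations between information and estimation in Gaussian noise," *IEEE Trans. Inf. Theory*, 2012.

[16] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[17] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, 2012.

[18] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, 1998.

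[19] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, 1953.
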